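\documentclass[12pt,onecolumn,technote]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf One Constant Vector Suffices for Velocity-free Attitude
Stabilization of a Reaction-Wheel Spacecraft with Transverse Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Velocity-free controllers that stabilize the complete attitude from constant inertial vectors require two non-collinear measurements. We show that one measurement is enough for a spacecraft that is free of external torque and is driven by a three-axis reaction wheel array of known momentum. The total angular momentum $H$ must be smaller than the wheel capacity and not parallel to the measured vector, and its azimuth about that vector must be known. We give an explicit smooth control law, involving neither the angular velocity nor the inertia, that stabilizes the attitude almost globally while respecting the wheel capacity and any prescribed torque bound. A sufficiently small constant gain serves any compact set of inertias and admissible momenta, with local exponential stability. A single slowly decaying gain serves all of them. The two conditions on $H$ are also necessary, apart from the borderline case in which $\|H\|$ equals the capacity. Under small external torques, the local drift rate of the constant-gain law is optimal to first order.
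\end{abstract}

\section{Introduction}
The loss of gyroscopes is a common event in the life of a spacecraft, and it raises the question of how little sensing is needed for attitude control. Passivity allows the angular velocity to be removed from the feedback when the attitude is known \cite{Lizarralde}. Tayebi, Roberts and Benallegue \cite{TRB} observed that the attitude is itself usually estimated with gyroscopes. They removed this circularity with a bounded, inertia-independent controller driven directly by body-frame measurements of constant inertial vectors. Their one hypothesis is that two of these vectors are non-collinear. It is retained in the later work on linear auxiliary filters \cite{Benziane,Thakur}, hybrid feedback \cite{Berkane} and synchronization \cite{Afshari}.

With external torque actuators the hypothesis cannot be dropped, since turning an entire motion about a single constant vector does not change the measurement. Results with one vector therefore use a gyroscope and a reference vector that moves \cite{Khosravian,Yi}, or recover only the angular velocity, with known inertia and an excitation condition \cite{Magnis}.

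Many spacecraft, however, are driven by reaction wheels. Their total angular momentum is then a second constant inertial vector, although no sensor measures it. Engineers have long exploited this fact. Momentum-bias satellites hold yaw without a yaw sensor \cite{Dougherty}. The Triana safehold mode uses wheel speeds to estimate the rate about the Sun line \cite{Triana}, and the gyroless mode of SOHO uses them to infer roll. The physical idea is thus not ours. The difficulty lies away from equilibrium. The wheel momentum equals the total momentum only when the body is at rest, and the difference is the product of the unknown inertia and the unmeasured velocity. The circularity of \cite{TRB} reappears: one needs the second vector to stop the body, and one must stop the body to read the second vector. Moreover, the wheels may reach their capacity in the meantime. The inertia-free wheel controller of \cite{Weiss} does not face this circularity, since it feeds back both attitude and velocity.

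In this paper we prove that one constant vector suffices for almost global stabilization of the complete attitude, with unknown inertia and under torque and momentum limits. The total momentum has to be below the capacity and not parallel to the vector, with known azimuth about it (Theorem~\ref{th1}). We also show that the conditions on the momentum are necessary up to a borderline case, and that the remaining sensor cannot be removed (Theorem~\ref{th2}). Theorem~\ref{th3} treats small external torques. We know of no earlier almost global result for the complete attitude that uses one constant vector and no velocity measurement, even with known inertia and unlimited actuators.

\section{Attitude representation and equations of motion}
Let $R\in SO(3)$ map body coordinates to inertial coordinates, let $\omega$ be the body-frame angular velocity, and let $S(x)y=x\times y$. The wheels span $\mathbb{R}^3$, store the body-frame momentum $h$, and apply the torque $\tau$ to the body. Without external torque, the inertial total momentum $H$ is constant, and
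\begin{equation}\label{plant}
\dot R=RS(\omega),\qquad J\omega+h=p:=R^TH,\qquad \dot h=-\tau,
\end{equation}
where $J=J^T>0$ is the inertia matrix. The sensor provides $b=R^Tr$, where $r$ is a known constant unit vector. It follows that
\begin{equation}\label{body}
\dot b=b\times\omega,\qquad \dot p=p\times\omega,\qquad J\dot\omega=p\times\omega+\tau .
\end{equation}
The actuators are limited by $\|h\|\le\bar h$ and $\|\tau\|\le\bar\tau$, with $\bar h,\bar\tau>0$. Dividing $J$, $H$, $h$ and $\tau$ by the capacity $\bar h$, we take $\bar h=1$. The closed unit ball of $\mathbb{R}^3$ is denoted by $\mathbb{B}$.

\section{Problem statement}
Only $b$ and $h$ are available for feedback. Since $h$ is determined by its initial value and the commanded torque, it is not a gyroscope in disguise. We choose the inertial frame so that the desired attitude is $I_3$. The goal is to stabilize $(R,\omega)=(I_3,0)$ within the actuator limits, without knowing $J$.

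\begin{assumption}\label{assum}
The total momentum satisfies $\|H\|<1$ and $\nu:=\|r\times H\|>0$, and the unit vector $n=(r\times H)/\nu$ is known.
\end{assumption}

Thus $H$ is an unknown point of the open half-disc
\[
\mathcal{H}=\{H~|~\|H\|<1,~r\times H=\nu n\mbox{ for some }\nu>0\}.
\]
The vector $n$ fixes the origin of the angle about $r$. It gives no information on the initial attitude, which is arbitrary. Continuous feedback cannot be globally asymptotically stabilizing on $SO(3)$ \cite{Bhat}, so we use the following notion.

\begin{definition}
An equilibrium is almost globally asymptotically stable if it is stable and the initial states attracted to it form a relatively open, dense set of full measure in the state space.
\end{definition}

The initial time is $0$ throughout. Our hypotheses on the gain are invariant under time shifts, so this is no restriction.

\section{Main results}
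\subsection{Preliminary results}
We use the auxiliary system
\begin{equation}\label{aux}
\dot{\hat b}=ae+\hat b\times u,\qquad e:=b-\hat b,\qquad \hat b(0)\in\mathbb{B},
\end{equation}
where $a>0$ and the input $u$ is chosen below. For $u=0$ this is the linear filter of \cite{Benziane}. Put
\[
w(h)=1-\|h\|^2,\qquad \Lambda(h)=w(h)^2I_3+hh^T,
\]
and, with $\gamma>0$,
\begin{equation}\label{zz}
z_\gamma=\gamma\, b\times\Lambda(h)e,\qquad
z_\rho=w(h)\big(r\times b+n\times(b\times h)\big).
\end{equation}
These are the counterparts of the damping and proportional terms of \cite{TRB}. At rest we have $h=p$ and $b\times h=\nu R^Tn$, so $z_\rho$ reduces to
\[
v(R)=w(H)\big(r\times R^Tr+\nu\, n\times R^Tn\big).
\]
The function $\Phi(R)=w(H)\big(1-r^TRr+\nu(1-n^TRn)\big)\geq0$ satisfies $\dot\Phi=-v^T\omega$ along every motion. Assumption~\ref{assum} is in force in the three lemmas below. The first is standard (compare Lemma~3 of \cite{TRB}).

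\begin{lem}\label{lem1}
The zeros of $v$ are $R_1=I_3$ and the half-turns $R_2,R_3,R_4$ about $r$, $n$ and $r\times n$. Moreover, $v(R_i\exp S(\theta))=-N_i\theta+O(\|\theta\|^2)$, where the Hessian $N_i$ of $\Phi$ is nonsingular. It is positive definite for $i=1$ and has a negative eigenvalue otherwise.
\end{lem}
\begin{IEEEproof}
Work in the basis $(r,n,r\times n)$ and let $M=\mathrm{diag}(1,\nu,0)$. Then $S(v)=w(H)(R^TM-MR)$, so $v=0$ exactly when $MR$ is symmetric. In that case $(MR)^2=M^2$, and $MR$ commutes with $M^2$, whose eigenvalues are distinct because $0<\nu<1$. Hence $MR$ is diagonal and $R=\mathrm{diag}(s_1,s_2,s_1s_2)$ with $s_1,s_2=\pm1$. Expanding $\Phi$ at this point gives the Hessian $w(H)\,\mathrm{diag}(\nu s_2,\,s_1,\,s_1+\nu s_2)$.
\end{IEEEproof}

The second lemma shows that transverse momentum prevents a spin from hiding along the measured direction.

\begin{lem}\label{lem2}
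\begin{itemize}
\item[$i)$] If $h$ and $b$ are constant on a time interval, then $\omega=0$ there.
\item[$ii)$] For each fixed $R$, with $b=R^Tr$ and $p=R^TH$, the matrix $F(R)$ of the linear system
\begin{equation}\label{lin}
J\dot\eta_1=p\times\eta_1+\gamma\, b\times\Lambda(p)\eta_2,\qquad
\dot\eta_2=b\times\eta_1-a\eta_2
\end{equation}
is Hurwitz.
\end{itemize}
\end{lem}
\begin{IEEEproof}
In $i)$, (\ref{body}) gives $\omega=\beta b$ with $\dot\beta Jb=\beta\, p\times b$. Multiplying by $b^T$ yields $\dot\beta=0$. Then $\beta=0$, because $\|p\times b\|=\nu>0$.

In $ii)$, the positive definite form $\eta_1^TJ\eta_1+\gamma\eta_2^T\Lambda(p)\eta_2$ has derivative $-2a\gamma\eta_2^T\Lambda(p)\eta_2$. If $\eta_2\equiv0$, then $\eta_1=\beta b$ with $\dot\beta Jb=\beta\, p\times b$, so $\eta_1\equiv0$ as before. LaSalle's theorem completes the proof.
\end{IEEEproof}

When $\|h\|=1$, the matrix $\Lambda$ has rank one and $z_\gamma$ only detects changes in $h^Tb$. The motions it misses are precessions about $r$. The next lemma shows that, along each of them, unloading the wheels takes kinetic energy out of the body. This is what allows the whole capacity to be used.

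\begin{lem}\label{lem3}
Consider a solution of (\ref{plant}) on $[0,\infty)$ for which $h$ is a constant unit vector and $y:=h^Tb$ is constant. Then $h^T\omega<0$ at all times.
\end{lem}
\begin{IEEEproof}
Put $A=h^TJh$ and $L=h^TJ\omega=h^Tp-1<0$. The quantities $E=\omega^TJ\omega>0$ and $s=b^TJ\omega=r^TH-y$ are constant.

If $h$ is an eigenvector of $J$, then $h^T\omega=L/A<0$. If $L$ is constant, the unit vector $Rh$ has constant products with the independent vectors $r$ and $H$, so it is constant. Then $\omega$ is parallel to $h$, and again $h^T\omega=L/A<0$. We exclude these two cases from now on.

By Lemma~\ref{lem2}, $b$ is not constant, so $|y|<1$. From $h^T(b\times\omega)=0$ we get $\omega=\alpha h+\beta b$. Write $b=\exp(\varphi S(h))b(0)$ and let a prime denote $d/d\varphi$. Then $b'=h\times b$, $\dot\varphi=-\alpha$, and $\varphi$ covers a nontrivial interval. Define the trigonometric polynomials
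\[
B=h^TJb,\qquad C=b^TJb,\qquad D=AC-B^2=b'^T\mathrm{adj}(J)\,b' .
\]
They have the form
\[
B=yA+B_1\cos(\varphi-\varphi_1),\qquad D=D_0+D_2\cos(2\varphi-\varphi_2),
\]
where $|D_2|<D_0$, and $B_1\neq0$ because $h$ is not an eigenvector. From $L=A\alpha+B\beta$, $s=B\alpha+C\beta$ and $E=\alpha L+\beta s$ we obtain
\begin{align}
D\beta&=As-BL, & L^2+D\beta^2&=AE,\label{p1}\\
D\alpha&=CL-Bs, & s^2+D\alpha^2&=CE.\label{p2}
\end{align}
The vectors $h-yb$ and $b'$ are orthogonal to each other and to $b$, and both have squared norm $1-y^2$. Their products with $p$ are $L-L_0$, where $L_0=y\,r^TH-1$, and
\[
b'^TJ\omega=\alpha B'+\tfrac12\beta C'=\big(LB'+\tfrac12\beta D'\big)/A .
\]
Since $\|b\times p\|=\nu$, it follows that
\begin{equation}\label{p3}
A^2(L-L_0)^2+\big(LB'+\tfrac12\beta D'\big)^2=A^2(1-y^2)\nu^2 .
\end{equation}

Suppose that $D_2=0$, and put $X=BL$. By (\ref{p1}), the point $(L,X)$ lies on the ellipse $(X-As)^2+D_0L^2=D_0AE$. By (\ref{p3}) and $B'^2=B_1^2-(B-yA)^2$, it also lies on the conic
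\[
A^2(L-L_0)^2+B_1^2L^2-(X-yAL)^2=A^2(1-y^2)\nu^2 .
\]
The quadratic part of this conic is indefinite, so it meets the ellipse in finitely many points. This is impossible, since $L$ is not constant.

Hence $D_2\neq0$, and $D$ has four simple complex zeros modulo $2\pi$. Eliminate $\beta$ from (\ref{p1}) and (\ref{p3}) and clear denominators. This gives two equations of degree at most two in $L$, with coefficients entire in $\varphi$, the first being $CL^2-2sBL+As^2-ED=0$. Their resultant vanishes on a real interval, and therefore identically. Consequently, (\ref{p1}) and (\ref{p3}) have a common complex solution $(L,\beta)$ for every complex $\varphi$ with $CD\neq0$.

Let such values of $\varphi$ tend to a zero $\varphi_0$ of $D$. Since $D'(\varphi_0)\ne0$, (\ref{p3}) gives $|\beta|\le K(1+|L|)$ for a constant $K$. Then (\ref{p1}) gives $|L|^2\le AE+|D|K^2(1+|L|)^2$, so $L$ and $\beta$ stay bounded. Thus $BL\to As$ and $L^2\to AE$, which implies $EB(\varphi_0)^2=As^2$. The trigonometric polynomial $EB^2-As^2$ has degree two and vanishes at all four zeros of $D$. Therefore
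\[
EB^2-As^2=kD
\]
for a constant $k$. Since $D$ has no first harmonic, $yAB_1=0$, that is, $y=0$. Moreover, (\ref{p2}) gives
\[
AD\alpha^2=E(D+B^2)-As^2=(E+k)D,
\]
so $\alpha$ is constant. It is nonzero because $b$ moves. Hence $\varphi$ runs through the whole circle, and $B=B_1\cos(\varphi-\varphi_1)$ vanishes at some time. At that time $D\alpha=CL<0$. We conclude that $h^T\omega=\alpha+y\beta=\alpha<0$ at all times.
\end{IEEEproof}

\subsection{Single vector measurement based attitude stabilization}
The control law and the input of (\ref{aux}) are
\begin{equation}\label{feed}
\tau=z_\gamma+u\times h+\varepsilon\|e\|^2h,\qquad u=\varepsilon z_\rho ,
\end{equation}
where $\varepsilon$ is a positive gain, constant or time-varying. The first term of $\tau$ provides damping. The second turns the wheel momentum as the total momentum would turn if the body had the angular velocity $u$. The third unloads the wheels while motion is detected.

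The closed-loop state is $\chi=(R,h,\hat b)\in\Upsilon:=SO(3)\times\mathbb{B}\times\mathbb{B}$, with $\omega=J^{-1}(R^TH-h)$. The points
\[
\Omega_i=(R_i,\,R_i^TH,\,R_i^Tr),\qquad i=1,\ldots,4,
\]
are equilibria for every gain, and $\Omega_1$ is the desired one.

\begin{theorem}\label{th1}
Consider (\ref{plant}) with (\ref{aux}), (\ref{zz}) and (\ref{feed}), where $a>2\gamma>0$. Let $\mathcal{K}$ be a compact set of pairs $(J,H)$ with $J=J^T>0$ and $H\in\mathcal{H}$. There is $\mu^*>0$ such that, for every $(J,H)\in\mathcal{K}$ and every positive $C^1$ gain with
\begin{equation}\label{gain}
\int_0^\infty\varepsilon\,dt=\infty,\qquad
\limsup_{t\to\infty}\Big(\varepsilon+\frac{|\dot\varepsilon|}{\varepsilon}\Big)<\mu^*,
\end{equation}
the following statements hold.
\begin{itemize}
\item[$1)$] The set $\Upsilon$ is forward invariant, so $\|h\|\le1$, and $\|\tau\|\le2\gamma+6\varepsilon$.
\item[$2)$] Every solution in $\Upsilon$ converges to one of $\Omega_1,\ldots,\Omega_4$.
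\item[$3)$] The equilibrium $\Omega_1$ is almost globally asymptotically stable. It is locally exponentially stable if $\varepsilon$ is constant.
\end{itemize}
In particular, every constant $\varepsilon\in(0,\mu^*)$ works on all of $\mathcal{K}$. The gain $\varepsilon=\varepsilon_0/\sqrt{1+t}$, with any $\varepsilon_0>0$, works for every $J>0$ and every $H\in\mathcal{H}$.
\end{theorem}

\begin{IEEEproof}
Write $\mu=\varepsilon+|\dot\varepsilon|/\varepsilon$. The letters $K$ and $c$ denote positive constants that may change from line to line. These constants, and those in the $O(\cdot)$ terms, depend only on $\mathcal{K}$, $a$ and $\gamma$. We start from $\mu^*=1$ and reduce it finitely many times. We take $t_0$ such that $\mu\le\mu^*$ for $t\geq t_0$.

\emph{Step 1: Constraints.} For any $\varepsilon\ge0$,
\[
\dot w=2h^T\tau=2\gamma w^2h^T(b\times e)+2\varepsilon\|e\|^2\|h\|^2,
\qquad \frac{d}{dt}\|\hat b\|^2\le a(1-\|\hat b\|^2).
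\]
Hence $w\ge0$ and $\|\hat b\|\le1$ are preserved, and solutions in the compact set $\Upsilon$ exist for all $t\ge0$. On $\Upsilon$ we have $\|e\|\le2$ and $\|b\times e\|=\|b\times\hat b\|\le1$. Thus $\|z_\gamma\|\le\gamma(w^2+2\|h\|^2)\le2\gamma$ and $\|z_\rho\|\le2$, which proves $1)$.

\emph{Step 2: Energy.} Let
\[
U=\frac\gamma2\big(w^2\|e\|^2+(h^Te)^2\big),\qquad V=\frac12\omega^TJ\omega+U .
\]
First take $\varepsilon=0$, so that $\tau=z_\gamma$ and $\dot e=b\times\omega-ae$. The power $\omega^Tz_\gamma$ cancels the term $\gamma(\Lambda e)^T(b\times\omega)$ in $\dot U$. Also,
\[
h^Tz_\gamma=\gamma w^2h^T(b\times e),\qquad e^Tz_\gamma=-\gamma(h^Te)\,h^T(b\times e).
\]
It follows that
\begin{align*}
\dot V&=-2aU+\gamma\big(2w\|e\|^2h-(h^Te)e\big)^Tz_\gamma\\
&=-2aU+\gamma^2h^T(b\times e)\big(2w^3\|e\|^2+(h^Te)^2\big)\le-2(a-2\gamma)U .
\end{align*}
The closed-loop vector field is affine in $\varepsilon$. Hence, in general,
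\begin{equation}\label{dV}
\dot V\le-2(a-2\gamma)U+\varepsilon g,
\end{equation}
where the continuous function $g$ is the derivative of $V$ along the coefficient of $\varepsilon$.

Now consider a solution $\chi_0$ of the system with $\varepsilon=0$ on which $U\equiv0$ and $V(0)>0$. We claim that
\begin{equation}\label{gneg}
\int_0^1 g(\chi_0(t))\,dt<0 .
\end{equation}
On such a solution $\Lambda e\equiv0$, so $\tau\equiv0$, and $h$ and $V$ are constant. If $e$ vanished on $[0,1]$, then $b=\hat b$ would be constant there, and Lemma~\ref{lem2} would give $V=0$. Thus $e\not\equiv0$ on $[0,1]$, which forces $\|h\|=1$. Moreover $h^Te\equiv0$, so $h^Tb=h^T\hat b$ is constant. The differential of the nonnegative function $U$ vanishes wherever $U=0$, and $z_\rho=0$ because $w=0$. Therefore $g(\chi_0)=\|e\|^2h^T\omega$, and Lemma~\ref{lem3} gives (\ref{gneg}).

\emph{Step 3: Every solution comes close to rest.} Given $\delta>0$, we show that, for $\mu^*$ small enough, every solution eventually satisfies $V\le3\delta$.

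Regard $(J,H)$ as constant state variables, and let $x$ belong to the compact set $\{V\ge\delta\}\subset\Upsilon\times\mathcal{K}$. We claim that there are $\ell_x\ge1$, $c_x>0$, $\mu_x>0$ and a neighborhood of $x$ with the following property. Every solution that is in this neighborhood at a time $t$, with $\mu\le\mu_x$ on $[t,t+\ell_x]$, satisfies
\begin{equation}\label{window}
V(t+\ell_x)-V(t)\le-c_x\int_t^{t+\ell_x}\varepsilon .
\end{equation}
Let $\chi_0$ be the solution from $x$ with $\varepsilon=0$. On a window of fixed length, let the neighborhood shrink and $\mu_x\to0$. Then $\chi(t+\cdot)\to\chi_0$ by Gronwall's inequality, and $\varepsilon(t+\cdot)/\varepsilon(t)\to1$. Both limits are uniform on the window, in $t$ and in the choice of gain. If $U(\chi_0)\not\equiv0$, choose $\ell_x\geq1$ with $V(\chi_0(\ell_x))<V(\chi_0(0))$, and (\ref{window}) follows. Otherwise choose $\ell_x=1$ and use (\ref{dV}) and (\ref{gneg}). This proves the claim.

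Take a finite subcover, and let $\ell$ be the largest of its window lengths. Choose $\mu^*$ below all of its numbers $\mu_x$, and such that $\mu^*\ell\max|g|\le\delta$. Starting at $t_0$, set $t_{k+1}=t_k+\ell_x$ if $V(t_k)\ge\delta$, using a member of the cover that contains the state. Otherwise set $t_{k+1}=t_k+1$.

Since $V\ge0$ and $\int\varepsilon=\infty$, (\ref{window}) implies $V(t_k)<\delta$ for some $k$. Within each window, $V$ rises by at most $\delta$. A window that begins with $V\ge\delta$ ends lower than it began. Hence $V(t_j)\le2\delta$ for $j\ge k$, and $V(t)\le3\delta$ for $t\ge t_k$.

\emph{Step 4: Convergence.} We use a composite Lyapunov function, as in singular perturbation theory \cite{Khalil}. The closed loop satisfies
\begin{align*}
J\dot\omega&=p\times(\omega-u)+(J\omega)\times u+\gamma\, b\times\Lambda(h)e+\varepsilon\|e\|^2h,\\
\dot e&=b\times(\omega-u)+e\times u-ae .
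\end{align*}
Since $h=p-J\omega$, we have $u=\varepsilon v+O(\varepsilon\|\omega\|)$ and $\Lambda(h)=\Lambda(p)+O(\|\omega\|)$. Also $\dot v=O(\|\omega\|)$. Thus $\eta=(\eta_1,\eta_2):=(\omega-\varepsilon v,\,e)$ obeys
\begin{equation}\label{eta}
\dot\eta=F(R)\eta+G(R,\eta,\varepsilon)-\dot\varepsilon\,(v,0).
\end{equation}
Here $G$ is a polynomial in $(\eta,\varepsilon)$ without constant or linear terms, its coefficients are smooth in $R$, and
\[
\|G\|\le K\big(\varepsilon\|\omega\|+\varepsilon\|e\|+\|\omega\|\|e\|\big)
\le K\big((\varepsilon+\|\eta\|)\|\eta\|+\varepsilon^2\|v\|\big).
\]
By Lemma~\ref{lem2}, $F^TP+PF=-I_6$ has a smooth solution $P(R)>0$. Put $W=\eta^TP\eta$. Since $\dot P=O(\|\eta\|+\varepsilon)$,
\begin{equation}\label{dW}
\dot W\le-\|\eta\|^2+K(\|\eta\|+\mu)\|\eta\|^2+K\mu\varepsilon\|v\|\|\eta\| .
\end{equation}
We also have $\dot\Phi=-\varepsilon\|v\|^2-v^T\eta_1$ and $2\|v\|\|\eta\|\le\varepsilon\|v\|^2+\|\eta\|^2/\varepsilon$. Define
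\[
\mathcal{L}=\Phi+2W/\varepsilon,\qquad Y=W/\varepsilon^2 .
\]
By (\ref{dW}), there is $\delta_1>0$ such that, whenever $\|\eta\|\le\delta_1$ and $\mu\le\delta_1$,
\begin{equation}\label{dL}
\dot{\mathcal{L}}\le-\frac\varepsilon4\|v\|^2-\frac1\varepsilon\|\eta\|^2,\qquad
\dot Y\le-cY+K\|v\|^2 .
\end{equation}

If $V$ is small, then $\omega$ is small, $w(h)$ is close to $w(H)\ge c$, and $e$ is small. So Step~3, with $\delta$ and $\mu^*$ small enough, shows that (\ref{dL}) eventually holds along every solution. Consequently $\int\varepsilon\|v\|^2<\infty$ and $Y$ is bounded. Then $\omega/\varepsilon$ is bounded, and $v$ is Lipschitz in the time variable $\int_0^t\varepsilon$. Barbalat's lemma gives $v\to0$, and (\ref{dL}) then gives $Y\to0$. By Lemma~\ref{lem1},
\begin{equation}\label{limit}
R\to R_i\ \mbox{ for some }i,\qquad \eta/\varepsilon\to0 .
\end{equation}
This proves $2)$.

\emph{Step 5: Stability of $\Omega_1$.} For $t\ge t_0$ we have $\mathcal{L}\ge\Phi+2W$. Hence, for small $\lambda>0$, the sets $\{\mathcal{L}(t,\cdot)<\lambda\}$ lie in the region $\|\eta\|<\delta_1$, and they shrink to $\Omega_1$, uniformly in $t\geq t_0$, as $\lambda\to0$. By (\ref{dL}), a solution that enters them stays in them. Together with continuous dependence on $[0,t_0]$, this proves stability. By $2)$, such a solution converges to $\Omega_1$.

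Conversely, (\ref{limit}) gives $\mathcal{L}\to0$ along any solution that converges to $\Omega_1$. This solution and its neighbors therefore enter $\{\mathcal{L}<\lambda\}$, so the basin is open. For constant $\varepsilon$, Lemma~\ref{lem1} shows that $\mathcal{L}$ is comparable near $\Omega_1$ to the squared distance to $\Omega_1$, and that $\dot{\mathcal{L}}\le-c\varepsilon\mathcal{L}$ there. This proves exponential stability.

\emph{Step 6: The other basins have measure zero.} Since the gain may vanish asymptotically, we use a cone argument in place of the stable manifold theorem. Fix $i\ne1$ and write $R=R_i\exp S(\theta)$. Then $\dot\theta=\Gamma(\theta)(\varepsilon v+\eta_1)$, with $\Gamma$ smooth and $\Gamma(0)=I_3$. For $\delta_2\in(0,1)$, consider the convex sets
\[
\mathcal{N}(t)=\{(\theta,\eta)~|~\|\theta\|\le\delta_2,~\|\eta\|\le\delta_2\varepsilon(t)\}.
\]
By (\ref{limit}), every solution that converges to $\Omega_i$ eventually lies in $\mathcal{N}(t)$. On this set, the $\theta$-derivatives of $F\eta$, $G$ and $\dot\varepsilon v$ are $O((\delta_2+\mu)\varepsilon)$, and the $\eta$-derivative of $G$ is $O(\mu)$. By the mean value theorem, the difference $(\tilde\theta,\tilde\eta)$ of two solutions in $\mathcal{N}(t)$ satisfies
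\begin{align*}
\dot{\tilde\theta}&=-\varepsilon N_i\tilde\theta+\tilde\eta_1
 +O\big(\delta_2(\varepsilon\|\tilde\theta\|+\|\tilde\eta\|)\big),\\
\dot{\tilde\eta}&=F(R_i)\tilde\eta
 +O\big((\delta_2+\mu)(\varepsilon\|\tilde\theta\|+\|\tilde\eta\|)\big).
\end{align*}
Let $Q=\frac12\tilde\theta^TN_i\tilde\theta+2\tilde\eta^TP(R_i)\tilde\eta/\varepsilon$. Then
\[
\dot Q\le-\frac\varepsilon2\|N_i\tilde\theta\|^2-\frac{3}{2\varepsilon}\|\tilde\eta\|^2
+K(\delta_2+\mu)\Big(\varepsilon\|\tilde\theta\|^2+\frac1\varepsilon\|\tilde\eta\|^2\Big).
\]
Since $N_i$ is nonsingular, $\dot Q\le0$ once $\delta_2$ and $\mu^*$ are small enough.

For an integer $k\ge t_0$, let $\Sigma_k$ be the Borel set of values of $(\theta,\eta)$ at time $k$ of those solutions that converge to $\Omega_i$ and lie in $\mathcal{N}(t)$ for all $t\ge k$. For any two of these solutions, (\ref{limit}) gives $Q\to0$, so $Q(k)\ge0$. Let $\theta_-$ be an eigenvector of $N_i$ with a negative eigenvalue. Every line parallel to $(\theta_-,0)$ then meets $\Sigma_k$ at most once, and $\Sigma_k$ is null by Fubini's theorem.

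The flow from time $0$ to time $k$ is a diffeomorphism onto its image. The basin of $\Omega_i$ is therefore a countable union of null sets. By $2)$, the basin of $\Omega_1$ has full measure in $\Upsilon$, and is consequently dense. This proves $3)$.
\end{IEEEproof}

\begin{remark}
Any torque limit is met by taking $2\gamma+6\sup\varepsilon\le\bar\tau$. Neither this condition nor $a>2\gamma$ involves $J$ or $H$. The wheels may start at full capacity, and $\|H\|$ may be arbitrarily close to it.
\end{remark}

\begin{remark}
Replace $(r,n)$ in $z_\rho$ by any orthonormal pair $(b_d,n_d)$. By a change of inertial frame, the law stabilizes the unique $R_d$ with $R_d^Tr=b_d$ and $R_d^Tn=n_d$. Thus, even if $n$ is unknown, the body can be brought to any prescribed attitude relative to the frame defined by $r$ and $H$. Knowledge of $n$ only serves to relate that frame to the stars.
\end{remark}

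\subsection{Fundamental limitations and external torques}
In this subsection, a controller is any causal rule for $\tau$ that gives unique closed-loop solutions. Assumption~\ref{assum} is not imposed in the first three statements below.

\begin{theorem}\label{th2}
Consider system (\ref{plant}) with $\|h\|\le1$.
\begin{itemize}
\item[$1)$] If $\|H\|>1$, no solution has $\omega\to0$.
\item[$2)$] If $r\times H=0$, no controller using $b$, $h$, and even $\omega$, makes $R\to I_3$ from a nonempty open set of initial attitudes.
\item[$3)$] For a controller using $h$ alone, the initial attitudes from which $R\to I_3$ form a null set.
\item[$4)$] Let $\dot x=f(x,b)$ be a finite-dimensional, time-invariant $C^1$ controller whose state includes the wheel momentum, $h=\Pi x$ with $\Pi$ a constant projection. Suppose that, for $H$ in a relatively open subset of $\mathcal{H}$, there is a $C^1$ family $x(H)$ with $f(x(H),r)=0$ and $\Pi x(H)=H$. Fix such an $H$. If the equilibrium $(I_3,x(H))$ is exponentially stable for one inertia, then it is unstable for another.
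\end{itemize}
In $2)$ and $3)$, the initial values of $h$ and of the controller state are fixed but arbitrary.
\end{theorem}
\begin{IEEEproof}
Statement $1)$ follows from $\|J\omega\|\ge\|H\|-1$.

For $2)$, replace $R(t)$ by $\exp(\psi S(r))R(t)$ with $\psi$ constant. This gives a solution with the same $b$, $p$, $h$ and $\omega$. At most one attitude trajectory in this circle of solutions tends to $I_3$.

For $3)$, $h(t)$ does not depend on $R(0)$. The vector field $RS(J^{-1}(R^TH-h(t)))$ has divergence $\mathrm{tr}(J^{-1}S(p))=0$ with respect to Haar measure. By Fatou's lemma, the measure of the attracted set is at most that of any neighborhood of $I_3$.

For $4)$, the linearization in $\zeta=(\theta,\,x-x(H))$, with $R=\exp S(\theta)$, is
\[
\mathrm{diag}(J,I)\,\dot\zeta=\mathcal{A}\zeta,\qquad
\mathcal{A}=\begin{bmatrix}S(H)&-\Pi\\ f_bS(r)&f_x\end{bmatrix}.
\]
The matrix $\mathcal{A}$ does not depend on $J$, and it is nonsingular by exponential stability. For $q\perp n$, differentiating the family of equilibria in the direction $q$ gives a vector $x_q$ with $f_xx_q=0$ and $\Pi x_q=q$. Hence $\mathcal{A}(\psi r,x_q)=(-\psi\nu n-q,\,0)$ for all $\psi\in\mathbb{R}$. The upper left block of $\mathcal{A}^{-1}$ is therefore $-rn^T/\nu$, and the closed-loop eigenvalues satisfy
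\begin{equation}\label{sumrule}
\sum_j\frac1{\lambda_j}=\mathrm{tr}\big(\mathcal{A}^{-1}\mathrm{diag}(J,I)\big)=c_0-\frac{n^TJr}{\nu},
\end{equation}
with $c_0$ independent of $J$. Take $J_0>0$ with $n^TJ_0r<0$, which can be done arbitrarily close to $I_3$. If $J$ is a large multiple of $J_0$, the sum (\ref{sumrule}) is positive, so some eigenvalue has a positive real part.
\end{IEEEproof}

For $\|H\|\neq1$, Theorems~\ref{th1} and~\ref{th2} show that the problem of Section~III, with the azimuth of $H$ known, is solvable if and only if $r\times H\ne0$ and $\|H\|<1$. Statement $4)$ explains the two choices of gain in Theorem~\ref{th1}: no controller of the stated time-invariant class is exponentially stabilizing for all inertias.

An external torque $d$, expressed in the inertial frame, changes the total momentum according to $\dot H=d$. The angle about $r$ can then drift. Write $H(t)=\exp(\psi(t)S(r))H_0(t)$, with $H_0(t)\in\mathcal{H}$ and $\psi(0)=0$.

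\begin{theorem}\label{th3}
Let $\varepsilon\in(0,\mu^*)$ be constant, and let $d$ be continuous with $\|d\|\le\bar d$.
\begin{itemize}
\item[$1)$] There are $K,\delta_0>0$ with the following property. Suppose that the closed loop of Theorem~\ref{th1} starts within distance $\delta$ of $\Omega_1$, where $\delta+\bar d\le\delta_0$. Then, for as long as $(J,H_0(t))\in\mathcal{K}$, we have $\|b-r\|+\|\omega\|\le K(\delta+\bar d)$, and the rotation angle of $R(t)$ is at most
\[
K(\delta+\bar d)+\int_0^t\frac{\bar d}{\|r\times H(\sigma)\|}\,d\sigma .
\]
\item[$2)$] Consider any controller that uses only $b$ and $h$ and that maintains $(R,h)\equiv(I_3,H_*)$ when $d=0$. For every $\varpi\in\mathbb{R}$, its closed loop admits the motion $R=\exp(\varpi tS(r))$ under an external torque of constant norm $|\varpi|\,\|r\times H_*\|+O(\varpi^2)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For $1)$, we have $\exp(-\psi S(r))d=\dot H_0+\dot\psi\nu n$, and the two terms are orthogonal. Hence $\|\dot H_0\|\le\bar d$ and $|\dot\psi|\le\bar d/\nu$. The matrix $R_0=\exp(-\psi S(r))R$ satisfies $b=R_0^Tr$, $p=R_0^TH_0$ and $\dot R_0=R_0S(\omega)-\dot\psi S(r)R_0$. With $R_0=\exp S(\theta)$ and $\zeta=(\theta,\,h-H_0,\,\hat b-r)$, we obtain
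\[
\dot\zeta=\mathcal{F}(H_0)\zeta+O(\|\zeta\|^2)+O(\bar d),
\]
where $\mathcal{F}$ is smooth, and is Hurwitz on $\mathcal{K}$ by Theorem~\ref{th1}. Let $\mathcal{F}^T\mathcal{P}+\mathcal{P}\mathcal{F}=-I_9$. For small $\zeta$ and $\bar d$, the derivative of $\zeta^T\mathcal{P}\zeta$ is at most $-\frac12\|\zeta\|^2+K\bar d\|\zeta\|$. Thus $\|\zeta\|\le K(\delta+\bar d)$, and both bounds follow.

For $2)$, take $h\equiv H_*$ along the stated motion. Then $b\equiv r$, so the controller receives the same data as at rest and commands $\tau=0$. The total momentum is $R(H_*+\varpi Jr)$. Its derivative has norm $|\varpi|\,\|r\times(H_*+\varpi Jr)\|$.
\end{IEEEproof}

Hence the drift rate $\bar d/\nu$ of the proposed law cannot be improved, to first order in $\bar d$, by any controller that holds the target with these measurements.

\section{Illustrative example}
The mechanism can be seen in a case that is computable by hand. Let $J=\mathrm{diag}(J_1,J_2,J_3)$, $r=[0,0,1]^T$ and $H=[\nu,0,0]^T$, with a constant gain. Put $w_0=1-\nu^2$, $\kappa=\varepsilon w_0$, $g_1=\gamma w_0^2$ and $g_2=\gamma(w_0^2+\nu^2)$. Up to a constant factor, the characteristic polynomial at $\Omega_1$ is $(s+a)\pi_1(s)\pi_2(s)$, where
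\begin{align*}
\pi_1(s)&=J_1s^2(s+a)+g_1\big(s+\kappa(1+\nu)\big),\\
\pi_2(s)&=J_3s^2\big[J_2s(s+\kappa\nu)(s+a)+g_2(s+\kappa)\big]+\nu^2(s+\kappa)(s+\kappa\nu)(s+a).
\end{align*}
The factor $\pi_1$ describes the rotation about $H$, and it is Hurwitz exactly when $\kappa(1+\nu)<a$. As $\kappa\to0$, three roots of $\pi_2$ tend to those of the Hurwitz polynomial $(J_2J_3s^2+\nu^2)(s+a)+J_3g_2s$, which describes damped nutation. The other two are $-\kappa+O(\kappa^2)$ and $-\kappa\nu+O(\kappa^2)$. The last root is the decay rate of the angle about $r$, which the sensor does not see.

\section{Concluding discussion}
For a spacecraft driven by a three-axis wheel array, conservation of momentum can replace the second vector measurement of \cite{TRB} almost globally. One direction sensor, such as a Sun sensor in deep space, is then sufficient, without gyroscopes or knowledge of the inertia. The total momentum must have a component across the measured direction and must fit within the wheel capacity.

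Some questions remain open. The threshold $\mu^*$ comes from a compactness argument and is not explicit, although the decaying gain does not require its value. The borderline case $\|H\|=1$ is not settled. We have also assumed continuous, exact measurements, and we have not treated arrays with fewer than three independent wheels.

\begin{thebibliography}{99}
\bibitem{TRB} A.~Tayebi, A.~Roberts and A.~Benallegue, ``Inertial measurements based velocity-free attitude stabilization,'' arXiv:1203.1526, 2012.
\bibitem{Lizarralde} F.~Lizarralde and J.~T. Wen, ``Attitude control without angular velocity measurement: A passivity approach,'' \emph{IEEE Trans. Automat. Control}, vol.~41, no.~3, 1996.
\bibitem{Benziane} L.~Benziane, A.~Benallegue, Y.~Chitour and A.~Tayebi, ``Inertial vector based attitude stabilization of rigid body without angular velocity measurements,'' arXiv:1501.04767, 2015.
\bibitem{Thakur} D.~Thakur and M.~R. Akella, ``Gyro-free rigid-body attitude stabilization using only vector measurements,'' \emph{J. Guid. Control Dyn.}, vol.~38, no.~4, 2015.
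\bibitem{Berkane} S.~Berkane and A.~Tayebi, ``Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization,'' arXiv:1502.07386, 2015.
\bibitem{Afshari} M.~Afshari, M.~Boughellaba and A.~Tayebi, ``Velocity-free attitude synchronization using vector measurements,'' arXiv:2609.14752, 2026.
\bibitem{Khosravian} A.~Khosravian and M.~Namvar, ``Rigid body attitude control using a single vector measurement and gyro,'' \emph{IEEE Trans. Automat. Control}, vol.~57, no.~5, 2012.
\bibitem{Yi} B.~Yi, L.~Wang and I.~R. Manchester, ``Attitude estimation from vector measurements: Necessary and sufficient conditions and convergent observer design,'' arXiv:2206.13058, 2022.
\bibitem{Magnis} L.~Magnis and N.~Petit, ``Angular velocity nonlinear observer from single vector measurements,'' \emph{IEEE Trans. Automat. Control}, vol.~61, no.~9, 2016.
\bibitem{Dougherty} H.~J. Dougherty, E.~D. Scott and J.~J. Rodden, ``Analysis and design of WHECON, an attitude control concept,'' AIAA Paper 68-461, 1968.
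\bibitem{Triana} J.~Chen, W.~Morgenstern and J.~Garrick, ``Triana Safehold: A new gyroless, Sun-pointing attitude controller,'' NASA Technical Reports Server 20010084979, 2001.
\bibitem{Weiss} A.~Weiss, X.~Yang, I.~Kolmanovsky and D.~S. Bernstein, ``Inertia-free spacecraft attitude control with reaction-wheel actuation,'' AIAA Paper 2010-8297, 2010.
\bibitem{Bhat} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems Control Lett.}, vol.~39, no.~1, 2000.
\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
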